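# MINIMIZING THE PRODUCT OF SEPARABLE DISCRETE CONVEX FUNCTIONS: SHARP BOUNDS FOR THE PARAMETRIC METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize a product of $p\ge2$ positive separable convex functions over the integer points of a polytope. Fix $p$, the dimension $n$ and a bound on the entries of the integer constraint matrix, and let $U$ be the largest range of a variable. We prove that the associated parametric problem has $O(U^{p-1})$ linear pieces, and that the exact minimum can be found in time $U^{p-1}$ times a polynomial in the size of the data. For two factors over a general supermatroid of diameter $r$, in any dimension $n$, the largest possible number of breaking points is exactly $nr$. Under the Strong Exponential Time Hypothesis, no algorithm achieves a fixed exponent below $p-1$ in all dimensions, even on boxes. The problem is NP-hard already for two quadratic factors in two variables.

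## 1. Introduction

A product of convex functions can have many local minima. The usual exact approach replaces it by a parametric family of convex problems [1, 2]. Nghia, Chinh and Duong [3] carried this out for two positive separable convex functions over a general supermatroid in $Z^n$. Their algorithm visits all breaking points of the parametric problem, a special case of which had been treated in [4]. They proved that the algorithm is finite and correct, without estimating the number of its iterations.

The best general estimates known to us come from matroid theory. Let $U$ be the largest range of a variable. Splitting the variables into unit increments turns a supermatroid into a matroid with $O(nU)$ elements. Dey's theorem [5] then gives $O((nU)^{4/3})$ breaking points, and this is tight when $U=1$ [6]. For a fixed number $p$ of factors one obtains $O((nU)^{2p-2})$ linear pieces [7]; see also [8]. For linear factors over general polytopes, the problem is NP-hard [9] and admits approximation schemes [10, 11].

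Here we determine the correct power of $U$ for every $p$, on a much larger class of feasible sets. The number of pieces is at most $CU^{p-1}$, where $C$ depends only on $n$, $p$ and the largest entry of the constraint matrix. For supermatroids this halves the exponent $2p-2$. The price is a constant $C$ which we do not claim to be polynomial in $n$. For the problem of [3] there is no such price: the exact worst case is $nr$ breaking points, where $r\le nU$ is the diameter.

Section 2 proves the general bound, and Section 3 turns it into an algorithm. Section 4 treats two factors over a supermatroid. Section 5 gives conditional lower bounds for arbitrary algorithms.

## 2. The parametric problem over the integer points of a polytope

Let $Q=\{x\in\mathbf R^n: Ax\le b\}$ be a polytope, where $A$ is an integer matrix with entries of absolute value at most $\Delta$. Let $D=Q\cap Z^n$ have at least two points. We write $\|\cdot\|$ for the maximum norm and $|\cdot|$ for the Euclidean norm, and put
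$$U=\max\{\|x-y\|: x,y\in D\}.$$
We add the tightest bounds on each variable over $D$ to the constraints. Then the unit vectors are rows of $A$, and $Q$ lies in a cube of side $U$.

Put $d=p-1$. Our problem is
$$\min\{f_0(x)f_1(x)\cdots f_d(x): x\in D\},\tag{1}$$
where each $f_i(x)=\sum_j f_{ij}(x_j)$ is positive on $D$ and all $f_{ij}$ are convex. By linear interpolation and extrapolation, we regard the $f_{ij}$ as convex functions on $\mathbf R$. For $t\in\mathbf R^d_+$, problem $P(t)$ is
$$\varphi(t)=\min\{F(x,t):x\in D\},\qquad F(x,t)=f_0(x)+\sum_{i=1}^d t_if_i(x).\tag{2}$$
Let $\pi(t)$ be its set of optimal solutions, and let $X=\bigcup_{t\ge0}\pi(t)$.

The first three lemmas are known, and we include their short proofs. The first is the reduction used in [1–3].

**LEMMA 1.** *Let $x^*$ solve (1), and let $t_i^*=f_0(x^*)/f_i(x^*)$. Then every point of $\pi(t^*)$ solves (1).*

PROOF. For $x\in D$, the inequality of arithmetic and geometric means gives
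$$\frac{F(x,t^*)}{f_0(x^*)}=\sum_{i=0}^d\frac{f_i(x)}{f_i(x^*)}\ge p\Big(\prod_{i=0}^d\frac{f_i(x)}{f_i(x^*)}\Big)^{1/p}\ge p.$$
Equality holds throughout at $x^*$, and hence at every point of $\pi(t^*)$. ∎

Write $u\sqsubseteq v$ if $a\cdot u$ lies between $0$ and $a\cdot v$ for every row $a$ of $A$. If $x,y\in Q$ and $s\sqsubseteq y-x$, then $x+s$ and $y-s$ belong to $Q$. Moreover, whenever each $s_j$ lies between $0$ and $y_j-x_j$, every separable convex function $h$ satisfies
$$h(x+s)+h(y-s)\le h(x)+h(y).\tag{3}$$
Set
$$\gamma=n!\,\Delta^n,\qquad T=\{s\in Z^n: 0<\|s\|\le 2n\gamma\}.$$

**LEMMA 2.** *Every nonzero $v\in\mathbf R^n$ is a sum of at most $n$ vectors $\lambda_kc^k\sqsubseteq v$, where $\lambda_k>0$, $c^k\in T$ and $\|c^k\|\le\gamma$. If $v$ is integral, then some $s\in T$ satisfies $s\sqsubseteq v$.*

PROOF. Consider the cone of vectors $u$ such that, for every row $a$, the number $a\cdot u$ is zero or has the sign of $a\cdot v$. This cone is pointed. By Cramer's rule, its extreme rays have integer generators of norm at most $\gamma$. Carathéodory's theorem gives the decomposition. For the last claim, take $s=c^k$ if some $\lambda_k\ge1$, and $s=v$ otherwise. ∎

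In Lemmas 3–5 we assume that **all $f_{0j}$ are strictly convex on $\mathbf R$**. Then $F(\cdot,t)$ has a unique minimizer $z(t)$ over $Q$. The next lemma contains versions of the optimality criterion of [12] and the proximity theorem of [13].

**LEMMA 3.** *a) A point $x\in D$ belongs to $\pi(t)$ if and only if*
$$F(x+s,t)\ge F(x,t)\quad\text{for all } s\in T \text{ with } x+s\in D.\tag{4}$$
*b) If $x\in\pi(t)$, then $\|x-z(t)\|\le n\gamma$.*

PROOF. a) Necessity is clear. If $x$ is not optimal, choose a better point $y\in D$ with $|y-x|$ minimal, and take $s\in T$ with $s\sqsubseteq y-x$. The point $y-s$ is closer to $x$, so $F(y-s,t)\ge F(x,t)$. By (3), $F(x+s,t)\le F(y,t)<F(x,t)$.

b) Otherwise the decomposition of $x-z(t)$ has a coefficient $\lambda_k\ge1$, so $c^k\sqsubseteq x-z(t)$. Since $F(z(t)+c^k,t)>F(z(t),t)$, inequality (3) gives $F(x-c^k,t)<F(x,t)$. This is impossible, because $x-c^k\in D$. ∎

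It remains to study the points $z(t)$. By the optimality condition of convex programming, we can choose subgradients $w_i(t)$ of $f_i$ at $z(t)$ such that
$$\Big(w_0(t)+\sum_{i=1}^dt_iw_i(t)\Big)\cdot(y-z(t))\ge0\quad\text{for all }y\in Q.\tag{5}$$
Let $J(t)$ be the $d\times n$ matrix with rows $w_1(t),\dots,w_d(t)$.

**LEMMA 4.** *If $\lambda>0$, $c\ne0$ and $\lambda c\sqsubseteq z(t')-z(t)$, then $(t'-t)^{\top}J(t)\,c<0$.*

PROOF. The points $z(t)+\lambda c$ and $z(t')-\lambda c$ lie in $Q$. Applying (5) at $t$ and at $t'$, we get
$$\Big(w_0(t')+\sum_i t_i'w_i(t')\Big)\cdot c\ \le\ 0\ \le\ \Big(w_0(t)+\sum_i t_iw_i(t)\Big)\cdot c.\tag{6}$$
If $c_j\neq0$, then $z_j(t')-z_j(t)$ is nonzero and has the sign of $c_j$. The $j$-th coordinate of $w_i$ is a subgradient of $f_{ij}$, and subgradients of a convex function of one variable are monotone. Hence $w_i(t)\cdot c\le w_i(t')\cdot c$ for all $i$, with strict inequality for $i=0$. As $t'\ge0$, the left inequality in (6) yields
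$$\Big(w_0(t)+\sum_i t_i'w_i(t)\Big)\cdot c<0.$$
Subtracting the right-hand expression of (6) proves the claim. ∎

Lemma 4 involves only signs. We can therefore replace the matrices $J(t)$, over which we have no numerical control, by finitely many fixed ones. Replacing a single vector by a sign-equivalent one is an idea of Frank and Tardos [14].

**LEMMA 5.** *There are a number $\kappa$ and $d\times n$ matrices $J_1,\dots,J_K$, depending only on $n,\Delta,d$ and satisfying $\|J_\alpha v\|\le\|v\|$ for all $v$, with the following property. For every instance, $\mathbf R_+^d$ can be divided into classes $R_1,\dots,R_K$ such that*
$$\|z(t')-z(t)\|\le\kappa\,\|J_\alpha z(t')-J_\alpha z(t)\|\qquad\text{for all }t,t'\in R_\alpha.$$

PROOF. Define the *type* of a real $d\times n$ matrix $J$ to be the family of all sets
$$\{c\in T: u^{\top}Jc<0\},\qquad u\in\mathbf R^d.$$
Since $T$ is finite, there are finitely many types. Choose one matrix $J_\alpha$ of each type, scaled by a positive number so that $\|J_\alpha v\|\le\|v\|$. For every member $S$ of its type, choose $u_{\alpha,S}\in\mathbf R^d$ with
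$$u_{\alpha,S}^{\top}J_\alpha c\le-1\quad\text{for all }c\in S.$$
Put $\kappa=\gamma\max_{\alpha,S}\|u_{\alpha,S}\|_1$. These choices depend only on $T$ and $d$.

Let $R_\alpha$ consist of those $t$ for which $J(t)$ has the type of $J_\alpha$. Take $t,t'\in R_\alpha$ with $v=z(t')-z(t)\ne0$, and write $v=\sum_k\lambda_kc^k$ as in Lemma 2. By Lemma 4, all $c^k$ lie in
$$S=\{c\in T:(t'-t)^{\top}J(t)c<0\},$$
which is a member of the type of $J_\alpha$. Therefore
$$\|v\|\le\gamma\sum_k\lambda_k\le-\gamma\,u_{\alpha,S}^{\top}J_\alpha v\le\kappa\|J_\alpha v\|.\qquad ∎$$

**THEOREM 1.** *There is a constant $C=C(n,\Delta,p)$ such that, for all separable convex $f_0,\dots,f_d$, the function $\varphi$ has at most $CU^{p-1}$ linear pieces. If all $f_{0j}$ are strictly convex, then also $|X|\le CU^{p-1}$.*

PROOF. First assume strict convexity. Each set $J_\alpha Q$ lies in a cube of side $U$ in $\mathbf R^d$, which we cover by $U^d$ unit cubes. Fix $\alpha$ and one of these cubes, and consider the parameters $t\in R_\alpha$ for which $J_\alpha z(t)$ lies in it. By Lemma 5, their points $z(t)$ are within distance $\kappa$ of each other. By Lemma 3b), the union of their sets $\pi(t)$ has diameter at most $\kappa+2n\gamma$. Hence
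$$|X|\le K(\kappa+2n\gamma+1)^n\,U^d.$$

In general, choose one parameter in the interior of each linear piece of $\varphi$. The corresponding sets $\pi(t)$ are pairwise disjoint. Replace $f_0$ by $f_0+\varepsilon|x|^2$. For small $\varepsilon>0$, the new optimal solutions at these finitely many parameters are among the old ones. So the number of pieces is at most the size of the new set $X$. ∎

**REMARK 1.** The exponent cannot be lowered. On $D=\{0,\dots,U\}^d$, take $f_0=1+|x|^2$ and $f_i=U+1-x_i$. Each $x\in D$ is the unique solution of $P(2x)$, so there are $(U+1)^d$ pieces.

Separability cannot be dropped either. On $\{0,\dots,U\}^n$, let $L(x)=\sum_j(U+1)^{j-1}x_j$. The two convex factors $1+L^2$ and $(U+1)^n-L$ give $(U+1)^n$ pieces.

## 3. An algorithm for minimizing the product of several positive separable convex functions

In all statements on running time, the $f_i$ are integer-valued on $D$ and a point of $D$ is given. The *size* $\ell$ is a given bound on $n$, on the binary length of coordinates and function values on $D$, and on the time of one evaluation or membership test.

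For fixed $x$, condition (4) is a system of at most $|T|$ linear inequalities in $t$. We call $x\in D$ *admissible* if this system has a solution $t\ge0$.

**ALGORITHM 1.**

*Initialization.* Choose an integer $M$ with $O(p\ell)$ bits that exceeds $|x|^2f_1(x)\cdots f_d(x)$ on $D$. Replace $f_0$ by $Mf_0+|x|^2$. Solve $P(0)$, mark the solution and put it in a queue.

*$k$-iteration:*

1. If the queue is empty, return a marked point with the smallest product and stop.
2. Remove a point $x$ from the queue. Mark every unmarked admissible point $x+s\in D$, $s\in T$, and add it to the queue. Go to the next iteration.

**THEOREM 2.** *Algorithm 1 solves problem (1) exactly in time $C'(n,\Delta,p)\,U^{p-1}\ell^{O(1)}$.*

PROOF. The new product is $M$ times the old one plus a number in $[0,M)$. Thus its minimizers solve the original problem. From now on we refer to the new instance, in which all $f_{0j}$ are strictly convex. By Lemma 3a), the admissible points are exactly those of $X$.

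The nonempty closed sets $\{t\ge0:x\in\pi(t)\}$, $x\in X$, form a finite cover of the connected set $\mathbf R^d_+$. Their intersection graph is therefore connected. If the sets of two distinct points $x,y$ meet, then $y-x\in T$ by Lemma 3b). So the algorithm marks all of $X$, and Lemma 1 shows that its answer is optimal.

By Theorem 1 there are at most $CU^d+1$ iterations. Each solves at most $|T|$ linear programs. The marked points are kept in a balanced search tree.

To solve $P(0)$ we use the augmentation method of [15]. From the current point $x$, move to the best feasible point $x+\lambda s$ with $s\in T$ and $\lambda$ a positive integer, as long as this decreases $f_0$. One move takes $O(|T|U)$ evaluations and tests. Let $y\in\pi(0)$. Repeated use of Lemma 2 gives $y-x=\sum_{s\in T}\lambda_ss$ with integers $\lambda_s\ge0$ and $\lambda_ss\sqsubseteq y-x$. By (3),
$$\sum_{s\in T}\big(f_0(x+\lambda_ss)-f_0(x)\big)\le f_0(y)-f_0(x).$$
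Each move thus removes at least a fraction $1/|T|$ of the remaining gap. Since the values are integers, $O(|T|p\ell)$ moves suffice. ∎

## 4. The exact bound for two factors over a general supermatroid

Append to each $x\in Z^n$ the coordinate $x_0=-\sum_{j=1}^nx_j$, and put
$$r(x,y)=\tfrac12\sum_{j=0}^n|x_j-y_j|.$$
An *elementary direction* is a vector $e_j-e_i$ with $0\le i\ne j\le n$. As in [3], a finite set $D$ is a *general supermatroid* if, for all $x,y\in D$, one can write $y-x=s^1+\dots+s^{r(x,y)}$ with elementary directions such that all the points $x+s^k$ and $x+s^1+\dots+s^k$ lie in $D$. Let $r$ be the diameter of $D$ in this metric. Then $U\le r\le nU$.

No cancellation can occur in such a sum. It follows that $D$ satisfies the one-sided exchange axiom for M-convex sets. It is therefore described by bounds on sums of variables [16, Chapter 4]. In particular, **Theorems 1 and 2 apply to every general supermatroid, with $\Delta=1$.**

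Now let $p=2$, and denote the factors by $f=f_0$ and $g=f_1$. Write $\Delta^sh(x)=h(x+s)-h(x)$. By (3), $F(y,t)-F(x,t)\ge\sum_k\Delta^{s^k}F(x,t)$. Thus $x\in\pi(t)$ if and only if no feasible elementary direction decreases $F(\cdot,t)$.

The following is the algorithm of [3], with ties in its initialization broken by $g$.

**ALGORITHM 2.**

*Initialization.* Let $x^1$ minimize $g$ among the minimizers of $f$. Put $t_0=0$.

*$k$-iteration:*

1. If no feasible elementary direction $s$ has $\Delta^sg(x^k)<0$, return the point among $x^1,\dots,x^k$ with the smallest product and stop.
2. Otherwise choose such an $s$ minimizing $-\Delta^sf(x^k)/\Delta^sg(x^k)$. Call the minimum $t_k$, put $x^{k+1}=x^k+s$, and go to the next iteration.

**LEMMA 6.** *There is a function $\Psi:D\to Z$ such that:*

*a) $\Psi(y)-\Psi(x)\le n\,r(x,y)$ for all $x,y\in D$;*

*b) $\Psi(x+s)\ge\Psi(x)+1$ for every feasible elementary direction $s$ with $\Delta^sf(x)>0>\Delta^sg(x)$.*

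PROOF. For $0\le j\le n$ and each integer $l$ with $\min_Dx_j<l\le\max_Dx_j$, consider the point
$$m(j,l)=\big(f_{0j}(l)-f_{0j}(l-1),\ f_{1j}(l)-f_{1j}(l-1)\big),$$
where $f_{00}=f_{10}=0$. Order these points by setting $(\alpha,\beta)\prec(\alpha',\beta')$ when $\alpha<\alpha'$ and $\beta>\beta'$.

Both coordinates of $m(j,l)$ are nondecreasing in $l$. Hence a chain contains at most one point for each $j$. Let $h(j,l)+1$ be the largest size of a chain ending at $m(j,l)$; this is the usual height function of a partial order. Then $0\le h(j,l)\le n$. Define
$$\Psi(x)=\sum_{j=0}^n\ \sum_{l\le x_j}h(j,l).$$
Passing from $x$ to $y$ adds $r(x,y)$ terms and removes as many, which proves a). For $s=e_j-e_i$, the hypothesis of b) says that $m(i,x_i)\prec m(j,x_j+1)$. Thus $\Delta^s\Psi(x)=h(j,x_j+1)-h(i,x_i)\ge1$. ∎

**THEOREM 3.** *Let $f,g$ be positive separable convex functions on a general supermatroid $D\subset Z^n$ of diameter $r$.*

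*a) The function $\varphi$ has at most $nr$ breaking points. Algorithm 2 minimizes $fg$ exactly in at most $nr$ moves, and in time $r\,\ell^{O(1)}$.*

*b) For all $n,r\ge1$ there is an instance with exactly $nr$ breaking points, in which $f$ is quadratic and $g$ is affine.*

PROOF. a) Suppose $x^k\in\pi(t_{k-1})$. The optimality criterion shows that $t_k\ge t_{k-1}$ and that $x^k$ is optimal on $[t_{k-1},t_k]$. Also $F(x^{k+1},t_k)=F(x^k,t_k)$, so the argument continues by induction. If the algorithm stops at $x^k$, this point is optimal for all $t\ge t_{k-1}$.

The choice of $x^1$ gives $t_1>0$. So every move has $\Delta^sg<0$ and $\Delta^sf=-t_k\Delta^sg>0$. By Lemma 6 there are at most $nr$ moves. Every breaking point is one of the $t_k$, and Lemma 1 gives correctness.

Each iteration examines $n(n+1)$ directions. The initial point minimizes $Mf+g$ for a large integer $M$ with $O(\ell)$ bits. This is an M-convex function on $D$, and such a function can be minimized with a number of operations polynomial in $n$ and $\log U$ [17].

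b) Let $D=\{x\in Z^n_+:\sum_{j=1}^nx_j\le r\}$, a general supermatroid of diameter $r$. Here we let $x_0$ denote the slack $r-\sum_{j\ge1}x_j$. Take
$$f(x)=1+\sum_{j=1}^n(3rj^2x_j+x_j^2),\qquad g(x)=1+nr-\sum_{j=1}^njx_j.$$
Fix $j\ge1$, and let $t=3r(2j-1)+\tau$ with $|\tau|\le2r$. The linear coefficient of $x_i$ in $F$ is $3ri^2-ti$. Moving a unit from an index $i>j$ to $j$, or from $i<j-1$ to $j-1$, saves at least $4r$ in the linear part. It costs less than $2r$ in the quadratic part. So every optimum satisfies $x_{j-1}+x_j=r$.

On this segment, with $y=x_j$, the objective is a constant plus $y^2+(r-y)^2-\tau y$; the middle term is absent when $j=1$. Each $y\in\{0,\dots,r\}$ is its unique minimizer for $\tau=4y-2r$, or for $\tau=2y$ when $j=1$. The $n$ segments contain $nr+1$ integer points, each uniquely optimal for some $t>0$. ∎

**REMARK 2.** Theorem 3 is exact in terms of $n$ and $r$. For sets such as matroids, where $U$ is much smaller than $r$, the bound of [5] can still be the smaller one.

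## 5. Lower bounds for minimizing a product over a box

The integer points of a box form a general supermatroid. We first show which objectives a product can imitate on it.

**LEMMA 7.** *Fix $d$. Let $D$ be an integer box, $q$ a rational separable convex function, and $B$ a rational positive semidefinite quadratic form of rank at most $d$. Given a bound on $|q|$ over $D$, one can construct in polynomial time an instance of (1) whose solutions minimize $q-B$ on $D$ within an additive error of $1/2$. Its factors $f_1,\dots,f_d$ are affine, and $f_0$ is an affine function plus a positive multiple of $q$.*

PROOF. The form $\Gamma(y)=\sum_{i\le j}y_iy_j$ is positive definite on $\mathbf R^d$. So $B=\Gamma\circ L$ for a real linear map $L$, which is found by diagonalizing both forms. Approximating the square roots involved gives a rational map $L$ with $|B-\Gamma\circ L|\le1/8$ on $D$.

Let $M\ge1$ bound $|q|$, all $|L_i|$ and $|\sum_iL_i|$ on $D$. Put $\delta=(24\cdot2^dM^p)^{-1}$ and
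$$f_0=1-\delta\sum_{i=1}^dL_i+\delta^2q,\qquad f_i=1+\delta L_i\quad(1\le i\le d).$$
These functions are positive on $D$. Their product is $1+\delta^2(q-\Gamma\circ L)$ plus terms of total absolute value at most $3\cdot2^dM^p\delta^3=\delta^2/8$. Hence $(f_0\cdots f_d-1)/\delta^2$ differs from $q-B$ by at most $1/4$. ∎

In the applications below, denominators are cleared by scaling the factors.

The Strong Exponential Time Hypothesis (SETH) [18] states that for every $\eta>0$ there is a $k$ such that $k$-SAT with $\nu$ variables cannot be decided in time $O(2^{(1-\eta)\nu})$. Our reduction uses the classical encoding of truth assignments by residues [19].

**THEOREM 4.** *Assume SETH, and fix $p\ge2$ and $0<\varepsilon<1$. Consider problem (1) over a box, with $f_1,\dots,f_d$ affine.*

*a) For no function $C$ can it be solved in time $C(n)\,U^{p-1-\varepsilon}\ell^{O(1)}$.*

*b) It cannot be solved in time $U^{p-1-\varepsilon}\ell^{O(1)}$ even when $f_0$ is quadratic.*

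PROOF. Take a $k$-CNF formula with a large number $\nu$ of variables. Divide the variables into $d$ groups of $m$ blocks, each block having at most $w=\lceil\nu/(dm)\rceil$ variables. For a), let $m=\lceil2dk/\varepsilon\rceil$. For b), let $m=\lceil\nu/(2d\log_2\nu)\rceil$.

Assign distinct primes $q_h\in[2^w,2^{w+1}]$ to the blocks $h$. There are enough of them for large $\nu$, and a sieve finds them within time $2^{\nu/2}\nu^{O(1)}$. Put
$$S=2^{(w+1)m},\qquad G=2^{(w+1)k}.$$
A vector $s\in Z^d$ encodes an assignment as follows: a block $h$ of group $i$ reads its values from the last $w$ bits of $s_i\bmod q_h$. By the Chinese remainder theorem, every assignment is encoded by some $s\in[0,S]^d$.

Let $H$ range over the distinct sets of blocks met by a clause, and put $G_H=\prod_{h\in H}q_h\le G$. The same theorem gives an integer vector $c_H\in[0,G_H)^d$ such that
$$c_H\cdot s\equiv s_i\pmod{q_h}\quad\text{whenever }h\in H\text{ belongs to group }i.$$
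For an integer $y$, set $\theta_H(y)=1$ if its residues modulo the $q_h$, $h\in H$, falsify a clause with block set $H$. Otherwise set $\theta_H(y)=0$. Then $s$ encodes a satisfying assignment exactly when all $\theta_H(c_H\cdot s)$ vanish.

In both parts, all variables will range over $[-2,dGS]$. Thus
$$U\le2^{(1+k/m)\nu/d+o(\nu)}.\tag{7}$$

a) Use the variables $x=(s,(y_H)_H)$. Their number is bounded independently of $\nu$. Let $V$ be the $d$-dimensional subspace defined by $y_H=c_H\cdot s$ for all $H$. With $W=1+dG^2$, put
$$E(x)=W\operatorname{dist}(x,V)^2+\sum_H\theta_H(y_H).$$
An integer point outside $V$ has squared distance at least $1/W$ from $V$. So $\min E=0$ if the formula is satisfiable, and $\min E\ge1$ otherwise.

Moreover $E=q-B$, where $q=W|x|^2+\sum_H\theta_H(y_H)$ and $B=W|\operatorname{proj}_Vx|^2$. The function $q$ is separable, and its second differences are at least $2W-2\ge0$. Therefore Lemma 7 applies.

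b) Now $G$ is polynomial in $\nu$. Fix $H$, and for each residue $\beta\in\{0,\dots,G_H-1\}$ let
$$e_\beta(y)=\operatorname{dist}\big(y,\ \beta+G_H/2+G_HZ\big)^2.$$
For integers $y$, with subscripts taken modulo $G_H$, direct calculation gives
$$e_{a-1}(y)-2e_a(y)+e_{a+1}(y)=2-2G_H\,[\,y\equiv a \bmod G_H\,].$$
The sum of all $e_\beta$ is constant on $Z$. Consequently
$$3e_a(y)+\sum_{\beta\ne a,a\pm1}e_\beta(y)=\text{const}+2G_H\,[\,y\equiv a \bmod G_H\,].$$

Substitute $y=c_H\cdot s$, and add these expressions over all $H$ and all residues $a$ with $\theta_H(a)=1$. We obtain a sum of polynomially many terms,
$$e(s)=\sum_j\operatorname{dist}(c_j\cdot s,\ \beta_j+G_jZ)^2,$$
and a computable number $e^*$ with the following property. For $s\in Z^d$, we have $e(s)=e^*$ if $s$ encodes a satisfying assignment, and $e(s)\ge e^*+2$ otherwise.

Each term is $dG^2$-Lipschitz on $\mathbf R^d$. Let $\Lambda$ be $dG^2$ times the number of terms. For integer variables $x=(u,(y_j)_j)$, with $u\in Z^d$, put
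$$E(x)=\min_{s\in\mathbf R^d}\Big\{\Lambda^2|u-s|^2+\sum_j(G_jy_j+\beta_j-c_j\cdot s)^2\Big\}-e^*.$$
If the formula is satisfiable, take a satisfying $u=s\in[0,S]^d$ and the best integers $y_j$, which lie in $[-2,dS]$. Then $E(x)\le0$. If it is unsatisfiable, the expression in braces is always at least
$$\Lambda^2|u-s|^2-\Lambda|u-s|+e(u)\ge e^*+2-\tfrac14,$$
so $\min E\ge1$.

The minimum over $s$ is the squared distance from $(\Lambda u,(G_jy_j+\beta_j)_j)$ to a fixed $d$-dimensional subspace. Hence $E$ is a separable convex quadratic minus a positive semidefinite form of rank at most $d$. Lemma 7 applies again.

In both parts $\ell$ is polynomial in $\nu$, and a solution of (1) decides satisfiability. We have $k/m\le\varepsilon/(2d)$. By (7), the supposed algorithm would decide $k$-SAT in time $2^{(1-\varepsilon/(2d))\nu+o(\nu)}$ for every $k$, contrary to SETH. ∎

Part a) matches Theorem 2, and part b) with $p=2$ matches Theorem 3.

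Finally, we consider two quadratic factors, as in the experiments of [3]. Manders and Adleman [20] proved the following problem NP-complete: given positive integers $a,b,c$, decide whether $x^2\equiv a\pmod b$ for some integer $1\le x\le c$. It was used in [21] to show that minimizing a general quartic in two integer variables is NP-hard. We show that the quartic can be a product of the form (1).

**THEOREM 5.** *Minimizing the product of two positive separable strictly convex quadratic functions over the integer points of a rectangle is NP-hard.*

PROOF. Define $f$ and $g$ by
$$8f=8+3y^2+4y+z^2+4z,\qquad 8g=8+y^2-4y+3z^2-4z.$$
Both are at least $1/3$ on $\mathbf R^2$. Writing $y=u+v$ and $z=u-v$, we have $(f+g)/2=1+(u^2+v^2)/2$ and $(f-g)/2=u+uv/2$. Therefore
$$4(fg-1)=(2v-u^2)^2+u^2v^2+v^4.\tag{8}$$

Put $K=4bc^3$ and $\delta=1/K$. Substitute $y=\delta x_1$ and $z=\delta^2(bx_2-a)$, where $1\le x_1\le c$ and $0\le x_2\le Kc+a$. Set
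$$k=Kx_1-bx_2+a,\qquad\rho=x_1-\delta k/2.$$
Then $k\equiv a\pmod b$, $v=\delta^2k/2$ and $u=\delta\rho$. Identity (8) becomes
$$E:=4\delta^{-4}(fg-1)=(k-\rho^2)^2+\tfrac14(\delta k\rho)^2+\tfrac1{16}(\delta k)^4.$$
Whenever $0\le k\le c^2$, we have
$$0<\rho\le x_1,\qquad 0\le x_1^2-\rho^2\le\delta kx_1\le\tfrac14.\tag{9}$$

Suppose $x_1^2\equiv a\pmod b$. Then $x_2=(Kx_1+a-x_1^2)/b$ is a feasible integer, and it gives $k=x_1^2$. By (9), $E\le\frac1{16}+\frac1{64}+\frac1{4096}<\frac14$.

Conversely, suppose $E<1/4$. Then $|k-\rho^2|<1/2$ and $|\delta k\rho|<1$; in particular $k\ge0$. If $k\ge1$, then $\rho^2>1/2$, so $\delta k<2$. This gives $0<\rho\le c$, and hence $k\le c^2$. Thus (9) applies in all cases and yields $|k-x_1^2|<1$. So $x_1^2=k\equiv a\pmod b$.

The congruence therefore has a solution in $[1,c]$ exactly when $\min fg<1+\delta^4/16$. ∎

We do not know whether, for supermatroids and fixed $p\ge3$, the constant in Theorem 1 can be taken polynomial in $n$.
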